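# Bound Once, Cover Both Grids: A Short Proof of the Global-QSGD Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global-QSGD quantizes the gradients of all workers on a common scale so that they can be aggregated by Allreduce. Its main theorem bounds the variance and sparsity of linear and exponential dithering, and its published proof imports three single-worker results. We give a self-contained proof in which one AM–GM estimate yields both variance bounds. The proof does not separate small coordinates from large ones, and it does not need the $1/8$ variance bound for rounding to powers of two. The theorem's two sparsity inequalities are false as printed, even in expectation. We replace them with the exact worst-case expected sparsity and determine the parameters for which the printed inequalities hold.

## 1 Introduction

Exchanging gradients is a major cost of distributed training, and quantization reduces this cost by sending fewer bits per coordinate. However, when each worker chooses its own scale, the quantized messages cannot be added directly. **Global-QSGD**, due to Xin, Canini, Richtárik and Horváth [1], therefore has all workers normalize by one shared norm.

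The analysis of the method rests on [1, Theorem 3]. For $n$ workers in dimension $d$, with $s$ levels and norm exponents $p,q\ge2$, that theorem asserts unbiasedness and the following bounds. The terms are defined in §4 and §5.

| Dithering | Variance parameter $\theta$ | Nonzeros sent when $p=q=2$ |
|---|---|---|
| Linear | $\frac{\sqrt d}{\sqrt n\,s}$ for $s\le\sqrt{nd}$ | $s^2+\sqrt{nd}$ |
| Exponential | $\frac1{8n}+\frac{\sqrt d}{\sqrt n\,2^{s-1}}$ for $s\le1+\log_2\sqrt{nd}$ | $2^{2s-2}+\sqrt{nd}$ |

The proof in [1] reduces to one worker and then cites a different variance theorem for each grid. The analysis behind the exponential case splits again, into the interval next to zero and all the other intervals.

We show that neither split is needed. The two restrictions on $s$ both say that the smallest positive level is at least $1/\sqrt{nd}$. Once this hypothesis is used, a single estimate covers every interval of both grids.

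Our contributions are as follows:

- We prove both variance bounds over their whole stated range by one chain of three inequalities, without citing any result on quantization. The term $1/(8n)$ never arises (§5.2).
- We give a counterexample to the printed sparsity bounds, so that part of the theorem cannot be proved as stated. We prove the best possible bounds in expectation in its place (§5.3).

## 2 Related Work

**Table 1. Comparison of variance analyses.**

| Analysis | Linear levels | Exponential levels | w/o separate estimate near zero | w/o relative-variance constant |
|---|:-:|:-:|:-:|:-:|
| QSGD [2] | ✓ | ✗ | ✓ | ✓ |
| Exponential-level bounds [3, 4] | ✗ | ✓ | ✗ | ✗ |
| Arbitrary-level bounds [5, 6] | ✓ | ✓ | ✗ | ✗ |
| Global-QSGD [1], through [2, 3] | ✓ | ✓ | ✗ | ✗ |
| This paper | ✓ | ✓ | ✓ | ✓ |

Earlier analyses can be grouped by their levels. For *linear* levels, Alistarh et al. [2, Lemma 3.1] bound both variance and expected sparsity. Their variance argument is already short, but it relies on equal spacing. Vineeth [7] analyzes linear levels with a norm shared among workers.

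For *exponential* levels, the closest work is the natural dithering theorem of Horváth et al. [3]. Its bound has two parts. One is the worst relative variance, $1/8$, of rounding between consecutive powers of two. The other is a dimension-dependent term for the interval next to zero, where relative variance is unbounded. Ramezani-Kebrya et al. [4] sharpen the second part. Faghri et al. [5, Theorem 2] and Nguyen et al. [6, Theorem 5.1] extend this two-part form to *arbitrary* levels.

Those bounds also cover values of $s$ outside the range considered here, and the refined ones already absorb the term $1/8$ within it. Our contribution is therefore the proof rather than the constant: one argument, about as long as the linear one alone, now handles both grids. Table 1 summarizes what it avoids.

Several ingredients are borrowed. The use of independence to pass from the average to individual coordinates follows [1], and the two-point variance formula is standard [4, 5]. Markov et al. [8] bound expected sparsity by an $\ell_1$ norm on uniform grids, and we use the same idea. Our extremal input, the constant vector, is the one used for the variance lower bound in [4]. We have not found the estimate (5) below in earlier work.

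## 3 Proof Overview

Let $\sigma$ be the root mean square of the normalized coordinates, and let $t\ge1$ be $\sqrt{nd}$ times the smallest positive level. The variance proof has three steps.

**Step 1: Bound the gaps.** In both grids, the gap above a level $a$ is at most $t(a+\sigma)$.

**Step 2: Cancel the level.** A coordinate $y$ in this gap has rounding variance at most $t(y-a)(a+\sigma)$. The factors $y-a$ and $a+\sigma$ add up to $y+\sigma$, so AM–GM eliminates $a$.

**Step 3: Sum.** The resulting bound $t(y^2+\sigma^2)/2$ sums to $t$ times the squared norm, by the choice of $\sigma$.

## 4 Quantization Schemes

### 4.1 Formulation

Put $N=nd$. For gradients $x_1,\dots,x_n\in\mathbb R^d$, write

$$
\mathbf x=[x_1,\dots,x_n]\in\mathbb R^N,\qquad \bar x=\frac1n\sum_{i=1}^n x_i,\qquad 
\|\mathbf x\|_{q,p}=\big\|(\|x_1\|_q,\dots,\|x_n\|_q)\big\|_p .
$$

Throughout, $p,q\in[2,\infty]$. Note that $\|\mathbf x\|_{2,2}=\|\mathbf x\|_2$.

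**Definition 1 (Global-QSGD [1]).** Fix levels $0=l_s<\dots<l_0=1$. For $\mathbf x\ne0$, set $R=\|\mathbf x\|_{q,p}$ and $y_{ij}=|x_{ij}|/R\in[0,1]$. Independently for each $(i,j)$, take adjacent levels $a<b$ with $a\le y_{ij}\le b$ and draw

$$
\xi_{ij}=\begin{cases}b&\text{with probability }(y_{ij}-a)/(b-a),\\ a&\text{otherwise.}\end{cases}
$$

The output has coordinates

$$
\big(\mathcal Q_s^{q,p}(\mathbf x)\big)_j=\frac Rn\sum_{i=1}^n\operatorname{sign}(x_{ij})\,\xi_{ij}. \tag{1}
$$

The total number of nonzero entries sent by the workers is $K(\mathbf x)=\#\{(i,j):\xi_{ij}\neq0\}$. For $\mathbf x=0$, the output and $K$ are zero.

### 4.2 Linear and Exponential Dithering

Write $1/m$ for the smallest positive level. The two schemes are:

- *Linear dithering* $\mathcal L_s^{q,p}$: here $l_i=(s-i)/s$, so $m=s$. Every gap equals $1/m$.
- *Exponential dithering* $\mathcal E_s^{q,p}$: here $l_i=2^{-i}$ for $i<s$, so $m=2^{s-1}$. The gap above a level $a$ equals $\max\{a,1/m\}$.

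We index the exponential levels as in [3]. The formula $l_i=1/2^{s-i}$ printed in [1] conflicts with $l_0=1$, and the proof there uses the smallest positive level $2^{1-s}$, as we do.

In both schemes, adjacent levels $a<b$ satisfy

$$
b-a\le a+\frac1m, \tag{2}
$$

and the restriction on $s$ in [1, Theorem 3] is exactly $m\le\sqrt N$.

## 5 Variance Analysis

We recall the relevant class of compressors in §5.1, then state the variance bound in §5.2 and the sparsity bound in §5.3. Complete proofs appear in Appendix A.

### 5.1 Unbiasedness

**Definition 2 (Unbiased distributed mean compressor [1]).** A random map $\mathcal G:\mathbb R^N\to\mathbb R^d$ belongs to $\mathcal U^{n,d}(\theta)$ if, for every $\mathbf x$,

$$
\mathbb E\,\mathcal G(\mathbf x)=\bar x,\qquad 
\mathbb E\|\mathcal G(\mathbf x)-\bar x\|_2^2\le\frac\theta n\|\mathbf x\|_{2,2}^2 .
$$

In Definition 1, $(\xi_{ij}-a)/(b-a)$ is a Bernoulli variable with mean $(y_{ij}-a)/(b-a)$. Hence

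$$
\mathbb E\,\xi_{ij}=y_{ij},\qquad \operatorname{Var}\xi_{ij}=(y_{ij}-a)(b-y_{ij}). \tag{3}
$$

Taking expectations in (1) gives $\mathbb E\,\mathcal Q_s^{q,p}(\mathbf x)=\bar x$.

### 5.2 Variance Bound

**Theorem 1.** *Let $p,q\ge2$. If the levels satisfy (2) and $m\le\sqrt{nd}$, then $\mathcal Q_s^{q,p}\in\mathcal U^{n,d}\big(\frac{\sqrt d}{\sqrt n\,m}\big)$. In particular,*

$$
\mathcal L_s^{q,p}\in\mathcal U^{n,d}\Big(\frac{\sqrt d}{\sqrt n\,s}\Big)\quad\text{for } s\le\sqrt{nd},
$$

$$
\mathcal E_s^{q,p}\in\mathcal U^{n,d}\Big(\frac{\sqrt d}{\sqrt n\,2^{s-1}}\Big)\quad\text{for } s\le1+\log_2\sqrt{nd}.
$$

The class $\mathcal U^{n,d}(\theta)$ grows with $\theta$, so Theorem 1 contains both variance statements of [1, Theorem 3].

### 5.3 Sparsity Bound

**Theorem 2.** *Let $p=q=2$. For any levels whose smallest positive member is $1/m$,*

$$
\max_{\mathbf x}\ \mathbb E K(\mathbf x)=\min\{N,\ m\sqrt N\}.
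$$

*In particular, $\mathbb EK\le s\sqrt{nd}$ for linear dithering and $\mathbb EK\le2^{s-1}\sqrt{nd}$ for exponential dithering.*

In our notation, both sparsity inequalities of [1, Theorem 3] read $K\le m^2+\sqrt N$. They are printed without an expectation, and we settle both readings.

**Corollary 3.** *Let $p=q=2$. The bound $K(\mathbf x)\le m^2+\sqrt N$ holds for every $\mathbf x$*

1. *in expectation if and only if $(m-1)\sqrt N\le m^2$;*
2. *almost surely if and only if $N\le m^2+\sqrt N$.*

For example, take $n=4$, $d=25$ and $s=2$, which satisfy both restrictions on $s$. Both grids are $\{0,\frac12,1\}$. For the all-ones input, each of the $100$ normalized coordinates equals $1/10$ and is rounded up with probability $1/5$. Thus $\mathbb EK=20$, while both printed bounds equal $14$.

The discrepancy appears to be a dropped factor. The lemma cited in [1] for this step, [2, Lemma 3.1], bounds the expectation by $s(s+\sqrt N)$. The presumably intended statement is therefore $\mathbb EK\le m^2+m\sqrt N$, and Theorem 2 proves it without the term $m^2$. The conclusion drawn in [1] survives in expectation: for constant $s$, only $O(\sqrt{nd})$ nonzero entries are sent.

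## 6 Conclusion

In the range of the Global-QSGD theorem, linear and exponential levels obey a common gap inequality, and AM–GM turns it into both variance guarantees. The sparsity guarantee requires an expectation and a factor $m$ on $\sqrt{nd}$. With these corrections, a first-moment count gives its exact form.

## A Proofs

The zero input satisfies all the upper bounds, so assume $\mathbf x\ne0$. Write $\mathbf y=(y_{ij})\in\mathbb R^N$, so that $\|\mathbf y\|_2=\|\mathbf x\|_2/R$.

### A.1 Proof of Theorem 1

Unbiasedness was checked in §5.1. Set

$$
t=\frac{\sqrt N}{m}\ge1,\qquad \sigma=\frac{\|\mathbf y\|_2}{\sqrt N}.
$$

Since $\ell_r$ norms are nonincreasing in $r$ and $p,q\ge2$, we have $R\le\|\mathbf x\|_2$. Thus $t\sigma=\|\mathbf y\|_2/m\ge1/m$, and (2) gives

$$
b-a\le t(a+\sigma) \tag{4}
$$

for all adjacent levels $a<b$. For a coordinate $y=y_{ij}\in[a,b]$, apply (3), (4) and AM–GM:

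$$
\operatorname{Var}\xi_{ij}=(y-a)(b-y)\ \le\ t\,(y-a)(a+\sigma)\ \le\ t\Big(\frac{y+\sigma}2\Big)^2\ \le\ t\,\frac{y^2+\sigma^2}2 . \tag{5}
$$

Because $N\sigma^2=\|\mathbf y\|_2^2$, these $N$ bounds add up to $t\|\mathbf y\|_2^2$. By (1) and independence,

$$
\mathbb E\|\mathcal Q_s^{q,p}(\mathbf x)-\bar x\|_2^2
=\frac{R^2}{n^2}\sum_{i,j}\operatorname{Var}\xi_{ij}
\le\frac t{n^2}\|\mathbf x\|_2^2 .
$$

This is Definition 2 with $\theta=t/n=\sqrt d/(\sqrt n\,m)$. ∎

### A.2 Proof of Theorem 2

Every nonzero $\xi_{ij}$ is at least $1/m$, so $K\le m\sum_{i,j}\xi_{ij}$. Here $\|\mathbf y\|_2=1$, so (3) and Cauchy–Schwarz give

$$
\mathbb EK\le m\|\mathbf y\|_1\le m\sqrt N .
$$

Trivially $K\le N$ as well. For the all-ones input, every $y_{ij}$ equals $1/\sqrt N$, and $\xi_{ij}$ is nonzero with probability $\min\{1,m/\sqrt N\}$. This input attains the bound. ∎

### A.3 Proof of Corollary 3

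By Theorem 2, the bound holds in expectation for all inputs exactly when $\min\{N,m\sqrt N\}\le m^2+\sqrt N$. If $m\le\sqrt N$, this rearranges to $(m-1)\sqrt N\le m^2$. If $m>\sqrt N$, both inequalities hold. This proves the first claim.

For the second claim, $K\le N$ always, and the all-ones input has $K=N$ with positive probability. ∎
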